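# The Price of Early Answers in Multi-Objective Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Gaussian bandit in which one pull is informative about $M$ objectives, and the best arm of each objective must be found with error probability at most $\delta$. Chen, Karthik, Chee and Tan (2025) deliver all the answers within a factor $1+\eta$ of the optimal time $c^*\log(1/\delta)$. We determine how far this guarantee can be strengthened when some answers are wanted before the others. For $0<\eta\le1/8$, there is a four-armed instance on which every policy with this guarantee delays a priority class of objectives by a factor of at least
$$R(\eta)=\frac{(\sqrt{1+\eta}+\sqrt\eta)^3}{8\sqrt\eta}.$$
A single policy incurs at most this factor on every instance. For $k$ priority classes, we find the exact worst-case cost of serving them optimally in turn: it multiplies the total time by $1,\ 9/8,\ 49/40,\dots\sim\sqrt{k/8}$. For any number of classes, slowing each report by a factor $4/3$ suffices to finish within $4/3$ of the optimum. The least sufficient slowdown is $\Theta(\eta^{-1/2})$ for small $\eta$ and $1+e^{-8\eta^2+O(\eta)}$ for large $\eta$.

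## 1 Introduction

In multi-objective best arm identification (BAI), pulling an arm reveals a noisy reward for every objective, and the learner must name the best arm of each. Chen et al. (2025) identified the characteristic time $c^*(v)$ of this problem. Their algorithm, MO-BAI, matches it up to a factor $1+\eta$ as $\delta\downarrow0$. Since $\eta$ is arbitrary, the time of the *last* answer cannot be improved to first order. This paper asks whether the other answers can also be delivered optimally early.

**Motivation.** A trial may need its primary endpoint settled before its secondary endpoints. An advertiser may want to launch in its largest market while tests for smaller markets continue. Every sample serves every objective, so one might expect such priorities to cost nothing. However, the jointly optimal allocation saves samples of one arm by relying on another arm that a harder objective needs anyway. These savings become available only at the end of the experiment.

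### 1.1 Overview of Existing Works

Garivier and Kaufmann (2016) established asymptotic optimality for one objective, and Chen et al. (2025) treated the model studied here. More recently, Xue et al. (2026) obtained characteristic times under Pareto, linear and lexicographic preferences. Their priorities determine which answer is correct, whereas ours determine when an answer is due. Each of these works has a single stopping time.

Several decision times appear in sequential multiple testing. Xing and Fellouris (2023) minimise the decision times of all streams simultaneously, to first order, when every stream is always observed. Xing and Fellouris (2026) study the simultaneous minimisation of successive detection times under active sampling. We show that simultaneous optimality fails for multi-objective BAI, and we quantify the failure.

The closest trade-offs that we know come from scheduling. Stein and Wein (1997) truncate one schedule and append another, which controls both the makespan and the weighted completion time. Aslam et al. (1999) sharpen this to the respective factors $1+\eta$ and $e^\eta/(e^\eta-1)$ for $0<\eta\le1$, and in particular to the pair $(1.806,1.806)$. Their theorem covers every problem that permits truncation and concatenation. We adopt their bicriteria viewpoint. In our problem, their delay of order $1/\eta$ can be reduced to order $1/\sqrt\eta$ and no further.

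### 1.2 Our Contributions

We characterise the achievable vectors of reporting times and solve three extremal problems about them, each with a lower bound and a matching policy. These give the exact trade-off curve for two classes, the exact cost of strict priorities for every number of classes, and the exact exponent of the trade-off for large $\eta$. We also obtain the pair $(4/3,4/3)$ for any number of classes.

The characterisation uses standard methods. The new ingredients are the hard instances and the inequalities showing that they are extremal.

## 2 Preliminaries and Problem Setup

There are $K\ge2$ arms and $M$ objectives. A pull of arm $i$ returns an independent $\mathcal N(\mu_i,I_M)$ vector. Let $\mathcal P$ be the set of instances $v=(\mu_{i,m})$ in which every objective $m$ has a unique best arm $i_m^*$, and put $\Delta_{i,m}=\mu_{i_m^*,m}-\mu_{i,m}$. Write $N_{i,t}$ for the number of pulls of arm $i$ up to time $t$. Throughout, $L=\log(1/\delta)$ and $|x|=\sum_i x_i$. Operations and inequalities on vectors are coordinatewise, and $\vee$ denotes the maximum.

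The objectives are partitioned into nonempty ordered *classes* $C_1,\dots,C_k$. A policy consists of a sampling rule, stopping times $\tau_1\le\dots\le\tau_k$, and a report at each $\tau_l$ that names an arm for every objective in $C_l$. It is *$\delta$-PAC* if, under every $v\in\mathcal P$, the time $\tau_k$ is almost surely finite and all reports are correct with probability at least $1-\delta$. The case $k=1$ is the problem of Chen et al. (2025).

Let $\mathcal T(v)$ be the set of $T\in\mathbb R^k$ for which some family of $\delta$-PAC policies satisfies
$$\limsup_{\delta\downarrow0}\ \mathbb E_v[\tau_l]/L\le T_l\qquad(l=1,\dots,k).\tag{1}$$

**Definition 2.1.** The *delay factor* $\rho_k(\eta)$ is the infimum of all $\rho\ge1$ such that, for every $K$, $M$, partition into $k$ classes and $v\in\mathcal P$,
$$T\in\mathcal T(v)\quad\Longrightarrow\quad\Big(\min\{\rho T_l,\ (1+\eta)c^*(v)\}\Big)_{l\le k}\in\mathcal T(v).$$
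We set $\rho_\infty(\eta)=\sup_k\rho_k(\eta)$.

Thus $\rho_k(\eta)$ is the slowdown that the reports may have to suffer if the experiment is to end within a factor $1+\eta$ of the optimal time.

Define
$$F_l=\Big\{x\in(0,\infty)^K:\ \frac1{x_i}+\frac1{x_{i_m^*}}\le\frac{\Delta_{i,m}^2}2\ \text{ for all } m\in C_1\cup\dots\cup C_l,\ i\ne i_m^*\Big\}.$$
These sets decrease with $l$, are closed in $\mathbb R^K$, and are preserved by increasing coordinates. By homogeneity, $c_l(v)=\min_{x\in F_l}|x|$ is the characteristic time of the first $l$ classes alone. In particular, $c_k=c^*$. A *plan* is a sequence $x^1\le\dots\le x^k$ with $x^l\in F_l$.

Finally, let
$$\eta_1=0,\qquad \eta_{k+1}=\eta_k+\frac1{8(1+2\eta_k)}.\tag{2}$$
Then $\eta_2=1/8$ and $\eta_3=9/40$. The increments of $(1+2\eta_k)^2$ tend to $1/2$, so $\eta_k\sim\sqrt{k/8}$.

## 3 Lower Bounds

In this section, we reduce policies to plans and then give instances that admit no good plan.

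**Proposition 3.1.** Let $\delta<1/4$. For every $\delta$-PAC policy with $\mathbb E_v[\tau_k]<\infty$, the vectors
$$x_i^l=\mathbb E_v[N_{i,\tau_l}]\big/\log\tfrac1{4\delta}$$
form a plan.

The proof is in Appendix A. Since $\mathbb E_v[\tau_l]=|x^l|\log\frac1{4\delta}$, the next theorem constrains policies at every $\delta<1/4$.

**Theorem 3.2.**

(a) For each $0<\eta\le1/8$, there is an instance with four arms, three objectives and two classes on which every plan with $|x^2|\le(1+\eta)c^*$ has $|x^1|\ge R(\eta)\,c_1$.

(b) For each $k\ge2$, there are an instance with $k$ classes and a plan $a$ such that every plan with $|x^l|\le|a^l|$ for all $l<k$ has $|x^k|\ge(1+\eta_k)c^*$.

(c) Let $\eta>0$ and $0\le\epsilon<e^{-8(\eta+2)^2}/(\eta+2)$. For some $k$, there are an instance with $k$ classes and a plan $a$ such that every plan with $|x^l|\le(1+\epsilon)|a^l|$ for all $l$ has $|x^k|>(1+\eta)c^*$.

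The proof is in Appendix B.

*Remark 1.* By passing to subsequential limits of plans, part (a) applies to every family of policies with the asymptotic guarantee of MO-BAI, whatever rule it uses to report early. In Chen et al. (2025), the slack $\eta$ is a device of the algorithm. Once a priority class must be answered within a bounded factor of its own optimum, positive slack is necessary for every algorithm.

## 4 Achievability: Proposed Method

Let $T:\mathcal P\to\mathbb R^k$ be continuous, and suppose that every instance $v$ has a plan with $|x^l|\le T_l(v)$ for all $l$. Fix one such plan for each instance with rational means. The following policy realises $T$ without knowing $v$. It uses a short pilot experiment, in the manner of Kiefer and Sacks (1963).

### 4.1 Arm Selection Rule

1. Pull the arms in rotation until each has $n_0=\lceil\sqrt L\rceil$ samples.
2. In a fixed enumeration of the rational instances in $\mathcal P$, take the first one, $\tilde v$, that is entrywise within $1/L$ of the empirical means. Let $x$ be its plan.
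3. In stages $l=1,\dots,k$, raise the count of every arm $i$ to at least $\lceil\min\{(1+L^{-1/10})Lx_i^l,\ L^2\}\rceil$, using as few pulls as possible.
4. From then on, always pull a least-pulled arm.

### 4.2 Stopping and Recommendation Rules

We apply Chernoff's rule to each class (see Lattimore and Szepesvári, 2020, Chapter 33). Let $\hat i_m$ and $\hat\Delta_{i,m}$ be the empirical best arm and gaps at time $t\ge K$, and put
$$Z_m(t)=\min_{i\ne\hat i_m}\frac{\hat\Delta_{i,m}^2}{2\,(1/N_{i,t}+1/N_{\hat i_m,t})},\qquad \beta(t)=\zeta+2\log(t^2+t).$$
Here $\zeta>0$ solves $MK^2(1+\zeta)e^{-\zeta}=\delta$. With $\tau_0=K$, let $\tau_l$ be the first $t\ge\tau_{l-1}$ at which $Z_m(t)>\beta(t)$ for all $m\in C_l$. At that time, report the empirical best arms of $C_l$.

### 4.3 Performance of the Policy

**Proposition 4.1.** The policy is $\delta$-PAC and satisfies (1) with $T=T(v)$ at every $v\in\mathcal P$. Moreover,
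$$\mathcal T(v)=\{T:\ \text{some plan has } |x^l|\le T_l\text{ for all } l\}.\tag{3}$$

The proof is in Appendix C. It remains to choose the plans well, which leads to our main result.

**Theorem 4.2.**

(a) For $0<\eta\le1/8$, we have $\rho_2(\eta)=R(\eta)$. One family of policies achieves the vector $\big(R(\eta)c_1(v),\,(1+\eta)c^*(v)\big)$ at every $v\in\mathcal P$.

(b) For $k\ge2$, we have $\rho_k(\eta)=1$ if and only if $\eta\ge\eta_k$.

(c) We have $\rho_\infty(\eta)\le\rho$ whenever
$$\sqrt{1-\frac1\rho}+\sqrt{1-\frac1{1+\eta}}\ \ge\ 1.$$
In particular, $\rho_\infty(1/3)\le4/3$, and $\frac18-o(1)\le\sqrt\eta\,\rho_\infty(\eta)\le\frac12+o(1)$ as $\eta\downarrow0$.

(d) For every $\eta>0$,
$$1+\frac{e^{-8(\eta+2)^2}}{\eta+2}\ \le\ \rho_\infty(\eta)\ \le\ e^{\Phi(\eta)},\qquad \Phi(\eta)=\int_\eta^\infty\frac{6\,dy}{e^{8y^2}-1}.$$
Hence $\rho_\infty(\eta)=1+e^{-8\eta^2+O(\eta)}$ as $\eta\to\infty$.

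The proof is in Appendix D.

*Remark 2.* Suppose that a policy first minimises the time of the first report, then that of the second, and so on, reusing all earlier samples. By Theorems 3.2(b) and 4.2(b), the worst-case ratio of its final time to $c^*$ is exactly $1+\eta_k$. This ratio is unbounded in $k$. By part (d), tolerating a small relative delay $\epsilon$ reduces it to $(1+o(1))\sqrt{\log(1/\epsilon)/8}$, uniformly in $k$.

*Remark 3.* If the reference times $T(v)$ in Definition 2.1 are continuous in $v$, then so are the modified times. Proposition 4.1 then supplies one policy that achieves the modified times on all instances.

## 5 Proof Sketch of Theorem 4.2

The constraint $1/x_i+1/x_j\le1$ has boundary $(x_i,x_j)=(1+z,\,1+1/z)$, on which the total is least at $z=1$. If a later objective needs arm $j$ heavily, the joint optimum has small $z$. Reporting substantially earlier then wastes order $z$ samples of arm $i$, out of a total of order $1/z$. A slack of order $z^2$ therefore leaves a delay of order $1/z$, which explains the exponent $1/2$. Nesting this conflict gives the recursion (2).

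For the upper bounds, the sets $F_l$ are convex in the reciprocals $1/x_i$. This substitution is classical in multivariate survey design (Kokan and Khan, 1967). We move a given plan towards the jointly optimal allocation along straight lines in these coordinates. For two classes, Jensen's inequality reduces every instance to the curve above. For many classes, we move later stages further, so that the samples saved at one stage pay for a larger move at the next.

## 6 Numerical Illustration

The table evaluates our formulas alongside the general scheduling factor of Aslam et al. (1999).

| $\eta$ | $10^{-4}$ | $10^{-2}$ | $0.1$ | $1/3$ |
|---|---|---|---|---|
| $\rho_2(\eta)$, exact | 12.88 | 1.686 | 1.005 | 1 |
| Bound on $\rho_\infty(\eta)$ from Theorem 4.2(c) | 50.25 | 5.288 | 1.953 | 1.333 |
| $e^\eta/(e^\eta-1)$ | 10000.5 | 100.5 | 10.51 | 3.528 |

Chen et al. (2025) use $\eta=0.1$ in their main experiments. Asymptotically, that slack suffices to answer any one priority class within $0.6\%$ of its own optimal time.

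## 7 Conclusions and Future Work

Optimality of the last answer and optimality of earlier answers are incompatible in multi-objective BAI. We determined the trade-off exactly for two classes and for strict priorities. For arbitrarily many classes and small $\eta$, the constant remains between $1/8$ and $1/2$. We have also not treated non-Gaussian rewards or data-dependent reporting orders.

## A Proof of Proposition 3.1

We use Lemma 1 of Kaufmann et al. (2016). For an almost surely finite stopping time $\tau$, an event $E\in\mathcal F_\tau$ and instances $v,v'$, it states that
$$\sum_i\mathbb E_v[N_{i,\tau}]\,\frac{\|\mu_i-\mu_i'\|^2}2\ge\mathrm{kl}\big(\mathbb P_v(E),\mathbb P_{v'}(E)\big),$$
where $\mathrm{kl}$ is the binary relative entropy. The right side is at least $\log\frac1{4\delta}$ when $\mathbb P_v(E)\ge1-\delta$ and $\mathbb P_{v'}(E)\le\delta$.

Fix $m\in C_1\cup\dots\cup C_l$, let $j=i_m^*$, and let $i\ne j$. Take $\tau=\tau_l$, and let $E$ be the event that $j$ is reported for $m$. For any real $y$, the array obtained by setting both $\mu_{i,m}$ and $\mu_{j,m}$ to $y$ is a limit of instances in $\mathcal P$ in which $j$ is not best for $m$. Therefore
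$$x_i^l(\mu_{i,m}-y)^2+x_j^l(\mu_{j,m}-y)^2\ge2\qquad\text{for all }y.$$
This forces $x_i^l,x_j^l>0$, and minimising over $y$ gives $1/x_i^l+1/x_j^l\le\Delta_{i,m}^2/2$. Monotonicity in $l$ follows from $\tau_l\le\tau_{l+1}$. ∎

## B Proof of Theorem 3.2

We describe the instances by graphs on the arms. An edge $\{i,j\}$ has a class and a *capacity* $d>0$, and stands for the inequality $1/x_i+1/x_j\le d$. It is realised by an objective of that class with mean $0$ at $i$, mean $-\sqrt{2d}$ at $j$, and mean $-H<-\sqrt{2d}$ elsewhere.

Every vector in $F_l$ then satisfies the inequalities of all edges of class at most $l$. Given finitely many positive vectors, we can take $H$ so large that they satisfy all the remaining constraints. We do so for the reference vectors named below.

### B.1 Proof of Part (a)

Put $\sigma=2\eta+2\sqrt{\eta(1+\eta)}$, so that $\sigma\le1$. Since $1+\sigma=(\sqrt{1+\eta}+\sqrt\eta)^2$,
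$$R(\eta)=\frac{(1+\sigma)^2}{4\sigma}=\frac{2+\sigma+1/\sigma}4.\tag{4}$$

Let $z=\sqrt{\eta/(1+\eta)}$. Class 1 has the edges $\{1,2\}$ and $\{3,4\}$, each of capacity $1$. Class 2 has the edge $\{2,3\}$, of capacity $2z/(1+z)$. The reference vectors $(2,2,2,2)$ and $(1+z,\,1+1/z,\,1+1/z,\,1+z)$ show that
$$c_1\le8,\qquad c^*\le2(2+z+1/z).$$

Consider a plan with $|x^2|\le(1+\eta)c^*$. The class 2 edge gives $x_2^2+x_3^2\ge2(1+1/z)$, where superscripts denote stages. Put $X=(x_1^1+x_4^1)/2$ and $Y=(x_2^1+x_3^1)/2$. Because $x^1\le x^2$,
$$X\le(1+\eta)(2+z+1/z)-(1+1/z)=1+2\eta+(1+\eta)z+\eta/z=1+\sigma.$$
The class 1 edges and convexity give $1/X+1/Y\le1$. As $0<X-1\le\sigma\le1$, we obtain
$$|x^1|=2(X+Y)\ge2\Big(2+(X-1)+\frac1{X-1}\Big)\ge2\Big(2+\sigma+\frac1\sigma\Big)=8R(\eta)\ge R(\eta)c_1.\qquad∎$$

### B.2 A Nested Construction

Fix a rational $\kappa\in(0,1]$ and $k=n+1\ge2$. We construct groups of arms $J_k,J_{k-1},\dots,J_1$, in this order, together with a weight $b_i$ for each arm and a number $\xi_l$ for each group. Write $J_{>l}=J_{l+1}\cup\dots\cup J_k$. Let $y_l$ be the $b$-weighted average of the numbers $\xi_g$ over the arms of $J_l\cup J_{>l}$.

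The group $J_k$ consists of disjoint pairs of arms of weight $1$. Each pair is joined by a class $k$ edge of capacity $2$. Set $\xi_k=0$, so that $y_k=0$.

For $l=n,\dots,1$, set $\xi_l=2y_{l+1}+\frac12$ and split $J_{>l}$ into blocks according to weight. For a block of $r$ arms of weight $b$, put $\kappa r/(4\xi_l^2)$ new arms of weight $b\xi_l/(1+\xi_l)$ into $J_l$. Join each of them to every arm of the block by a class $l$ edge of capacity $(2+1/\xi_l)/b$. All parameters are rational and independent of $|J_k|$, so all counts are integers when $|J_k|$ is sufficiently divisible.

The reference vectors are $b$ and $a^1,\dots,a^k$, where for $i\in J_g$,
$$a_i^l=\begin{cases}(1+\xi_g)b_i,& g\le l,\\ b_i/2,& g>l.\end{cases}$$
The vector $b$ meets every edge inequality with equality, so $c^*\le|b|$. The vectors $a^l$ increase with $l$, and $a^l$ meets the class $l$ inequalities with equality. Hence $a$ is a plan, and
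$$|a^k|=(1+y_1)|b|\ge(1+y_1)c^*.\tag{5}$$

For $l\le n$, the share of $J_l$ in the total weight of $J_l\cup J_{>l}$ is
$$\frac{\kappa}{\kappa+4\xi_l(1+\xi_l)}\ge\frac{\kappa}{(1+2\xi_l)^2}.$$
It follows that
$$y_l\ \ge\ y_{l+1}+\frac{\kappa(\xi_l-y_{l+1})}{(1+2\xi_l)^2}\ =\ y_{l+1}+\frac{\kappa}{8(1+2y_{l+1})},\tag{6}$$
with equality if $\kappa=1$.

**Lemma B.1.** For a plan $x$, put $e_l=\sum_{j\in J_{>l}}(x_j^l-a_j^l)$, so that $e_k=0$. Then, for every $l$,
$$|x^l|-|a^l|\ \ge\ e_l-\kappa\sum_{g\le l}e_g.\tag{7}$$
If equality holds at stage $l$, then $e_l=0$.

*Proof.* Let $\{i,j\}$ be a class $l$ edge. It is tight at $a^l$, so the tangent inequality for $y\mapsto1/y$ gives
$$\frac{x_i^l-a_i^l}{(a_i^l)^2}+\frac{x_j^l-a_j^l}{(a_j^l)^2}\ge0,$$
strictly unless both numerators vanish.

Let $l\le n$, $i\in J_l$ and $j\in J_{>l}$. Then $a_i^l/a_j^l=2\xi_l$, so $x_i^l-a_i^l\ge-4\xi_l^2(x_j^l-a_j^l)$. Average over $j$ in the block, sum over the new arms of that block, and sum over blocks. This gives
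$$\sum_{i\in J_l}(x_i^l-a_i^l)\ge-\kappa e_l,$$
and equality forces $x^l=a^l$ on $J_{>l}$. For $l=k$, the same inequality follows by summing over the pairs.

On $J_g$ with $g\le l$, we have $x^l\ge x^g$ and $a^l=a^g$. Summing over the groups proves both claims. ∎

### B.3 Proof of Parts (b) and (c)

For (b), take $\kappa=1$, so that $y_1=\eta_k$ by (6). Inequality (7) becomes $|x^l|-|a^l|\ge-\sum_{g<l}e_g$. Suppose that $|x^l|\le|a^l|$ for all $l\le n$. By induction on $l$, equality holds at each such stage, and so $e_l=0$. Hence $|x^k|\ge|a^k|$, and (5) completes the proof.

For (c), take $n=\lceil8(\eta+2)^2/\kappa\rceil$. By (6), $(1+2y_1)^2\ge\kappa n/2$, so $1+y_1\ge\eta+2$. As $\kappa\downarrow0$, we have $(1-\kappa)^n\to e^{-8(\eta+2)^2}$. We may therefore fix $\kappa<1$ with $\epsilon(1-\kappa)^{-n}<1/(\eta+2)$.

Put $E=\epsilon|a^k|$ and $\Sigma_l=\kappa\sum_{g\le l}e_g$. If $|x^l|\le(1+\epsilon)|a^l|$ for all $l$, then (7) gives $e_l\le E+\Sigma_l$. Equivalently,
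$$(1-\kappa)(E+\Sigma_l)\le E+\Sigma_{l-1}.$$
Thus $\Sigma_n\le E(1-\kappa)^{-n}$. Applying (7) at stage $k$, and then (5), yields
$$|x^k|\ge|a^k|-\Sigma_n>\frac{\eta+1}{\eta+2}\,|a^k|\ge(1+\eta)c^*.\qquad∎$$

## C Proof of Proposition 4.1

Generate an infinite reward sequence for each arm in advance. Let $\varepsilon_{i,m}(r)$ be the error of the average of the first $r$ rewards of arm $i$ in objective $m$. For $y\ge0$, the Gaussian tail bound gives $\mathbb P(r\varepsilon_{i,m}(r)^2/2>y)\le e^{-y}$.

**Step 1: Correctness.** The variables
$$Y_{i,m}=\sup_{r\ge1}\big\{r\varepsilon_{i,m}(r)^2/2-\log(r^2+r)\big\}$$
are independent, and a union bound gives $\mathbb P(Y_{i,m}>y)\le e^{-y}$. Hence $\mathbb P(Y_{i,m}+Y_{j,m}>\zeta)\le(1+\zeta)e^{-\zeta}$ for $i\ne j$.

Suppose that $i\ne j=i_m^*$ is reported for $m$ at time $t$. Then
$$0\le\hat\Delta_{j,m}\le\varepsilon_{i,m}(N_{i,t})-\varepsilon_{j,m}(N_{j,t}).$$
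By Cauchy–Schwarz, $Z_m(t)\le Y_{i,m}+Y_{j,m}+2\log(t^2+t)$, so $Y_{i,m}+Y_{j,m}>\zeta$. A union bound shows that the error probability is at most $\delta$.

The arms are eventually sampled equally, so each $Z_m(t)$ grows linearly almost surely. Thus $\tau_k$ is almost surely finite.

**Step 2: Expected times.** Let $G$ be the event that $|\varepsilon_{i,m}(r)|\le L^{-1/5}$ for all $i$, $m$ and $r\ge n_0$. Then
$$\mathbb P(G^c)\le MK\sum_{r\ge n_0}e^{-rL^{-2/5}/2}=o(L^{-2}).$$

On $G$ and for large $L$, both $\tilde v$ and every empirical instance after the pilot have the correct best arms. Their gaps are within a factor $1+O(L^{-1/5})$ of the true gaps. By continuity of $T$, the cap $L^2$ is inactive and stage $l$ ends by time $(T_l(v)+o(1))L$, uniformly on $G$. At the end of this stage, every $m\in C_l$ has
$$Z_m\ge(1+L^{-1/10})\big(1-O(L^{-1/5})\big)L,$$
whereas $\beta=L+O(\log L)$. By induction on $l$, we get $\tau_l\le(T_l(v)+o(1))L$ on $G$.

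To handle $G^c$, let $\Delta$ be the smallest positive gap. Let $r_0$ be the least index from which all errors have absolute value at most $\Delta/4$. It has finite mean and does not depend on $\delta$. For large $L$ and $r=r_0+\lceil L^2\rceil$, every arm has exactly $r$ samples at time $Kr$, and $Z_m(Kr)\ge r\Delta^2/16>\beta(Kr)$ for all $m$. Hence
$$\mathbb E[\tau_k\mathbf 1_{G^c}]\le K\,\mathbb E[r_0]+K\lceil L^2\rceil\,\mathbb P(G^c)=O(1),$$
which proves (1).

**Step 3: The region.** The inclusion "$\subseteq$" in (3) follows from Proposition 3.1 by taking a convergent subsequence of plans.

Conversely, let $x$ be a plan for $v$. For $v'\in\mathcal P$, let $\lambda(v')$ be the least $\lambda\ge1$ such that $\lambda x$ is a plan for $v'$. Best arms are locally constant on $\mathcal P$, so $\lambda$ is continuous, and $\lambda(v)=1$. Apply Steps 1 and 2 with $T_l(v')=\lambda(v')|x^l|$. ∎

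## D Proof of Theorem 4.2

By (3), the set $\mathcal T(v)$ is closed, so the infimum in Definition 2.1 is attained whenever it is finite. The lower bounds in parts (a), (b) and (d) now follow from Theorem 3.2. For (a), the reference plan is any plan whose first vector has size $c_1$. The lower bound in (c) follows from $\rho_\infty\ge\rho_2$. It remains to prove the upper bounds, for which we may assume $k\ge2$.

Let $x^*$ minimise $|x|$ over $F_k$. Give arm $i$ the *mass* $\omega_i=x_i^*/c^*$, and write $\langle f\rangle=\sum_i\omega_if_i$. Represent an allocation $x$ by $u=x/x^*$, so that $|x|=c^*\langle u\rangle$, and let $U_l=\{x/x^*:x\in F_l\}$. Every $U_l$ contains the all-ones vector $\mathbf 1$.

For $s\in[0,1]$, define
$$\psi_s(u)=\frac{u}{1-s+su},\qquad\text{so that}\qquad\frac1{\psi_s(u)}=\frac{1-s}u+s.$$
The constraints are linear in the reciprocals, so $\psi_s$ maps $U_l$ into itself.

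Put $n=k-1$. A *chain* is a sequence $u^1\le\dots\le u^n$ with $u^l\in U_l$. Its *overshoot* is $V(u)=\langle(u^n-1)_+\rangle$.

**Lemma D.1.** Suppose that, on every instance and for every chain $u$, there is a chain $w$ with $\langle w^l\rangle\le\rho\langle u^l\rangle$ for all $l\le n$ and $V(w)\le\eta$. Then $\rho_k(\eta)\le\rho$.

*Proof.* Let $u^1,\dots,u^k$ represent a plan witnessing $T\in\mathcal T(v)$. If $\langle u^k\rangle\le1+\eta$, this plan already suffices. Otherwise, append $w^n\vee\mathbf 1$ to $w$. The appended vector lies in $U_k$ and has size $1+V(w)\le1+\eta<\langle u^k\rangle$. ∎

### D.1 Proof of Part (a)

Here a chain is a single vector $u$, and we may assume $V(u)>\eta$. By continuity, some $s\in(0,1)$ gives $w=\psi_s(u)$ with $V(w)=\eta$. We show that $\langle w\rangle\le R(\eta)\langle u\rangle$.

Let $p>0$ be the mass of $\{u>1\}$. If $p=1$, then $w\le u$ and we are done. Otherwise, let $w_+$ and $w_-$ be the conditional averages of $w$ on $\{u>1\}$ and on its complement, and put $u_\pm=\psi_s^{-1}(w_\pm)$. The function $\psi_s$ is increasing and concave, so Jensen's inequality gives
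$$\langle u\rangle\ge pu_++(1-p)u_-,\qquad \langle w\rangle=pw_++(1-p)w_-.$$
If $w_-=1$, then $u_-=1$ and again $\langle w\rangle\le\langle u\rangle$. We may thus assume $u_+>w_+>1>w_->u_-$.

The reciprocals of the three pairs $(1,1)$, $(w_+,w_-)$ and $(u_+,u_-)$ lie on a line of negative slope. Hence there are $\alpha_\pm>0$ such that each of these pairs $(y_+,y_-)$ satisfies $\alpha_+/y_++\alpha_-/y_-=1$. Equivalently, $(y_+-\alpha_+)(y_--\alpha_-)=\alpha_+\alpha_-$, with both factors positive.

Put $g=\sqrt{p(1-p)\alpha_+\alpha_-}$. Each pair then has a parameter $z>0$ such that
$$py_+=p\alpha_++gz,\qquad(1-p)y_-=(1-p)\alpha_-+g/z.$$
Its weighted total is $g(\theta+z+1/z)$, where $\theta=(p\alpha_++(1-p)\alpha_-)/g\ge2$ by the AM–GM inequality.

Let $z_0<z_1<z_2$ be the parameters of the three pairs. Then $g(\theta+z_0+1/z_0)=1$ and $g(z_1-z_0)=p(w_+-1)=\eta$. Therefore
$$z_1=\eta\theta+(1+\eta)z_0+\eta/z_0\ \ge\ 2\eta+2\sqrt{\eta(1+\eta)}=\sigma.$$
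If $z_1\ge1$, then $z_1+1/z_1\le z_2+1/z_2$, so $\langle w\rangle\le\langle u\rangle$. If $z_1<1$, then by (4),
$$\frac{\langle w\rangle}{\langle u\rangle}\le\frac{\theta+z_1+1/z_1}{\theta+2}\le\frac{2+\sigma+1/\sigma}4=R(\eta).$$

Lemma D.1 gives $\rho_2(\eta)\le R(\eta)$. Taking $u$ to represent a minimiser over $F_1$ gives a plan with sizes at most $R(\eta)c_1$ and $(1+\eta)c^*$. Both bounds are continuous in $v$, so Proposition 4.1 supplies the single family of policies. ∎

### D.2 Perturbing a Chain

For a chain $u$, define
$$q_i^l=u_i^l(u_i^l-1)_+,\qquad D_l=\langle q^l-q^{l-1}\rangle,\qquad P_l=\text{mass of }\{i:u_i^l\le1\},$$
with $q^0=0$ and $P_0=1$. Then $D_l\ge0$, and $P_l$ is nonincreasing. Let $j(i,l)$ be the first stage $j$ with $u_i^j=u_i^l$, and let
$$G_l=\{i:\ u_i^n>1,\ j(i,n)=l\}.$$

**Lemma D.2.** Let $0\le s_1\le\dots\le s_n$. For small $h\ge0$, the vectors $u^l(h)=\max_{j\le l}\psi_{hs_j}(u^j)$ form a chain. The right derivatives at $h=0$ satisfy
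$$\frac d{dh}\langle u^l(h)\rangle\le s_l\min\Big\{\frac{P_l}4,\langle u^l\rangle\Big\}-\Gamma_l,\qquad\frac d{dh}V(u(h))=-\Gamma_n,$$
where
$$\Gamma_l=\sum_i\omega_i\,s_{j(i,l)}\,q_i^l\ \ge\ \sum_{j\le l}s_jD_j.$$

*Proof.* The vectors increase with $l$, and $u^l(h)\ge\psi_{hs_l}(u^l)\in U_l$. They therefore form a chain.

The derivative of $\psi_s(y)$ in $s$ at $s=0$ is $y(1-y)$. Hence the right derivative of $u_i^l(h)$ is the maximum of $s_ju_i^l(1-u_i^l)$ over $j(i,l)\le j\le l$. If $u_i^l\le1$, this is at most $s_l\min\{1/4,u_i^l\}$, and $u_i^l(h)$ stays at most $1$. If $u_i^l>1$, it equals $-s_{j(i,l)}q_i^l$. Averaging gives the two derivative formulas.

The lower bound on $\Gamma_l$ holds because all increments of $q_i$ up to stage $l$ occur by stage $j(i,l)$. ∎

**Lemma D.3.** If $\max\{D_l,\langle q^n\mathbf 1_{G_l}\rangle\}>P_l/4$ for some $l$, then some chain has smaller overshoot than $u$ and no larger size at any stage.

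*Proof.* Apply Lemma D.2 with $s_j=\mathbf 1\{j\ge l\}$. The stages before $l$ do not change. For $j\ge l$,
$$\Gamma_j\ge\max\{D_l,\langle q^n\mathbf 1_{G_l}\rangle\}>P_j/4.$$
The remaining sizes and the overshoot therefore have negative derivatives. ∎

### D.3 Proof of Part (b)

Given a chain, consider all chains that are no larger in size at any stage. They form a compact set. Let $u$ minimise $V$ over this set. By Lemma D.1, it suffices to show that $V(u)\le\eta_k$.

Let $p_l$ be the mass of $G_l$, and let $\xi_l$ be the conditional average of $u^n-1$ on $G_l$, with $\xi_l=0$ if $G_l$ is empty. Put $m_l=1-\sum_{j<l}p_j$. Jensen's inequality and Lemma D.3 give
$$4p_l\xi_l(1+\xi_l)\le4\langle q^n\mathbf 1_{G_l}\rangle\le P_l\le m_l-p_l.$$
Thus $p_l(1+2\xi_l)^2\le m_l$.

We prove by backward induction that $\sum_{j\ge l}p_j\xi_j\le m_l\,\eta_{k-l+1}$. This is trivial for $l=k$. For $l<k$, put $y=\eta_{k-l}$. The identity
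$$(1+2\xi)^2-8(1+2y)(\xi-y)=(2\xi-1-4y)^2$$
and the induction hypothesis give
$$\sum_{j\ge l}p_j\xi_j\le m_ly+p_l(\xi_l-y)\le m_ly+\frac{p_l(1+2\xi_l)^2}{8(1+2y)}\le m_l\,\eta_{k-l+1}.$$
The case $l=1$ states that $V(u)\le\eta_k$. ∎

### D.4 Proof of Part (c)

Let $s=1-1/\rho$, so that $\psi_s(y)\le\rho y$ for all $y>0$. For $y=1+\xi>1$, we have $\psi_s(y)-1=(1-s)\xi/(1+s\xi)$ and $(1+\xi)(1+s\xi)\ge(1+\sqrt s)^2\xi$. Hence, for all $y>0$,
$$(\psi_s(y)-1)_+\le\frac{1-s}{(1+\sqrt s)^2}\,y.$$

Given a chain $u$, let $l$ be the last stage with $\rho\langle u^l\rangle\le1+\eta$. If there is none, the constant chain $\mathbf 1$ satisfies Lemma D.1. Otherwise, put $w^j=\psi_s(u^j)$ for $j\le l$ and $w^j=w^l\vee\mathbf 1$ for $j>l$. Then
$$V(w)\le\frac{(1-s)^2}{(1+\sqrt s)^2}(1+\eta)=(1-\sqrt s)^2(1+\eta)\le\eta,$$
where the last step is the hypothesis of (c). For $j\le l$, we have $w^j\le\rho u^j$. For $j>l$, we have $\langle w^j\rangle\le1+\eta<\rho\langle u^j\rangle$. Lemma D.1 applies. ∎

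### D.5 Proof of Part (d)

Given a chain $\bar u$, let $\mathcal C$ be the set of chains $u$ such that
$$\log\langle u^l\rangle\le\log\langle\bar u^l\rangle+\Phi\big(\max\{V(u),\eta\}\big)\qquad\text{for all }l.$$
This set is compact and contains $\bar u$. Let $u$ minimise the overshoot over $\mathcal C$, and write $V=V(u)$. By Lemma D.1, it suffices to prove $V\le\eta$. Suppose that $V>\eta$.

Since $\Phi$ is decreasing, Lemma D.3 gives $4D_l\le P_l$ for all $l$. It follows that every $P_l$ is positive, because at the first stage with $P_l=0$ we would have $D_l>0$.

**Step 1: We show that $\sum_lD_l/P_l\ge2V^2$.** Let $H_l$ be the set of arms whose value first exceeds $1$ at stage $l$. It has mass $P_{l-1}-P_l$. For $i\in H_l$, the increments of $q_i$ occur at stages $j\ge l$, where $P_j\le P_l$. Hence
$$\sum_j\frac{D_j}{P_j}\ge\sum_l\frac{\langle q^n\mathbf 1_{H_l}\rangle}{P_l}\ge\sum_l\frac{\langle(u^n-1)^2\mathbf 1_{H_l}\rangle}{P_l}\ge\frac{V^2}{\sum_l(P_{l-1}-P_l)P_l}\ge2V^2.$$
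The third inequality is Cauchy–Schwarz. The last holds because the denominator is at most $\int_0^1p\,dp=1/2$.

**Step 2: We construct a better chain.** For $\lambda>1$, define
$$W_0=1,\qquad W_l=\frac{W_{l-1}}{1-4D_l/(\lambda P_l)},\qquad s_l=\frac{4W_l}{\lambda P_l}.$$
The $s_l$ are nondecreasing, and $s_lD_l=W_l-W_{l-1}$. By Step 1, $W_n\ge e^{8V^2/\lambda}$. We can therefore fix $\lambda$ so close to $1$ that
$$6(W_n-1)>5\big(e^{8V^2}-1\big).$$

Apply Lemma D.2, and put $\nu_l=\min\{1,\,4\langle u^l\rangle/P_l\}$. Then
$$\frac d{dh}\langle u^l(h)\rangle\le W_l\nu_l-(W_l-1)\le\nu_l\le5\langle u^l\rangle.$$
The last step is immediate if $\langle u^l\rangle\ge1/5$. Otherwise, it follows from $P_l\ge1-\langle u^l\rangle>4/5$.

Thus each $\log\langle u^l(h)\rangle$ has right derivative at most $5$. The overshoot has derivative at most $-(W_n-1)<0$, and so
$$\frac d{dh}\Phi\big(V(u(h))\big)\ge\frac{6(W_n-1)}{e^{8V^2}-1}>5.$$
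For small $h>0$, the chain $u(h)$ therefore lies in $\mathcal C$ and has smaller overshoot than $u$. This contradiction proves $V\le\eta$, and hence $\rho_\infty(\eta)\le e^{\Phi(\eta)}$. ∎
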